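# A Margin of Safety: Optimal Regret in Curated DeFi Lending

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curated lending markets in decentralized finance (DeFi) set interest rates by moving supply. Chitra modeled this as online learning and, for loans with exponential tails, stated regret bounds of $O(\log^2T)$ for fixed rates and $O(\log^4T)$ for variable rates. That analysis concerns markets whose utilization stays away from one. In this regime we reduce both bounds to $O(\log T)$, and to $O(1)$ for bounded loans, with no assumption on minimum demand, loan increments or rate volatility. For fixed rates we also find the exact leading term. If loans are worth at most $G$ and the benchmark has utilization at most $1-\epsilon$, the minimax regret is $(\frac12+o(1))\,G\ln\min\{T,1/\epsilon\}$. Finally, one algorithm has expected regret $O(\sqrt{L\log T}+\log T)$ against every fixed supply, where $L$ is the value of the loans that this supply refuses. A matching lower bound shows that polylogarithmic regret against all fixed supplies is impossible.

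## 1 Introduction

An overcollateralized lending protocol charges a rate that increases with utilization, the ratio of borrowed to supplied funds. In pooled protocols such as Aave, supply changes slowly. In Morpho and Euler, agents called curators move it in response to demand. Too much supply dilutes the rate, and too little turns borrowers away.

**Curation as Online Learning.** Chitra [8] proposed measuring this tradeoff by regret in revenue over $T$ rounds. The main result there is that curation has regret $O(\log^2T)$ with high probability when the product of a loan's size and duration has an exponential tail. The argument first places demand strictly below supply and then appeals to regret bounds for strongly convex losses [11]. No matching lower bound is given.

The second step needs to be replaced. Where a loan fits, revenue is a convex function of supply, so the loss is concave. Where the loan stops fitting, revenue jumps to zero. We therefore keep the model of [8] but use none of its claims.

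**Related Work.** We know of no later improvement to the bounds of [8]. Other work on lending studies adaptive rate curves [2] and the allocation of a lender's capital across markets [3].

Choosing supply resembles posting a price [5, 13] or bidding in a first-price auction. With full feedback, such problems have adversarial regret $\tilde\Theta(\sqrt T)$ [10], and logarithmic regret is known under distributional assumptions [14]. The benchmark closest to ours is that of Bubeck, Devanur, Huang and Niazadeh [6], who compete with prices that have a given market share. Their guarantee corresponds to square-root regret, whereas we show that the rate improves as the share approaches one.

We borrow several tools. The weighted entropy in Appendix C is from [6], its use with many learning rates and a correction term is from [7], and the be-the-leader step is from [12]. Replacing an unknown scale by a running maximum follows [9]. Randomizing a price to reduce worst-case regret appears in [4].

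**This Paper.** Our main rule supplies the peak demand seen so far plus a shrinking margin. A loan that overshoots the margin is lost. However, it forces the benchmark to be larger, which dilutes the benchmark's revenue on all earlier loans. We choose the margin so that this dilution pays for the lost loan. The margin itself then costs only a harmonic sum.

Under the tail assumption of [8], the high-probability bounds compare as follows.

| | Stated in [8] | Here, benchmark utilization $\le1-\epsilon$ for fixed $\epsilon>0$ | Here, benchmark utilization $\le 1$ |
|---|---|---|---|
| Fixed rate | $O(\log^2T)$ | $O(\log T)$ | $O(\log^2T)$ |
| Variable rate | $O(\mathbf E[\tau]\sigma_p^2\log^4T)$ | $O(\log T)$ | $O(\log^2T)$ |

Here $\tau$ is loan duration and $\sigma_p$ measures rate volatility. We prove matching lower bounds for all sufficiently small $\epsilon$, with the exact constant for fixed rates. We then treat benchmarks that refuse loans, and markets with several assets.

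**Notation.**

- $[k]=\{1,\dots,k\}$, $x^+=\max\{x,0\}$ and $\ln^+x=\ln\max\{x,1\}$.
- The maximum of an empty set of nonnegative numbers is $0$, and $0/0=0$.

## 2 Background on Online Learning

**Regret.** A learner picks an action $S_t$ and then sees a reward function $f_t$. Its external regret against a fixed action $S$ is
$$\mathsf{Regret}(S)=\sum_{t=1}^Tf_t(S)-\sum_{t=1}^Tf_t(S_t).$$
The function $f_t$ may depend on the whole past, but not on the learner's fresh randomness in round $t$. This is the notion of regret used in [8].

**Policy Regret.** When past actions affect $f_t$, one can instead let the benchmark generate its own history [1]. This matters in lending, because a refused loan lowers demand throughout its term. We bound both kinds of regret.

## 3 Lending Protocols with a Single Borrowable Asset

### 3.1 Model

**Supply and Demand.** In round $t\in[T]$, where $T\ge2$, curators choose a total supply $S_t\in[S_{\min},S_{\max}]$. A request of size $\ell_t\ge0$ and integer duration $\tau_t\ge1$ is then revealed. A round with only a repayment has $\ell_t=0$.

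An accepted loan is outstanding in rounds $t,\dots,t+\tau_t-1$. We also allow a permanent loan balance $b\in[0,S_{\min}]$, which represents the minimum demand of [8] when it is positive. Let $b_t$ be the balance outstanding just before request $t$, and let $D_t=b_t+\ell_t$. Lent funds cannot be withdrawn, so $S_t\ge b_t$. The request is accepted exactly when $D_t\le S_t$.

We write $\bar D_t\ge D_t$ for the *offered demand*, the value that $D_t$ would have if every earlier request had been accepted.

**Fixed Interest Pricing.** An accepted loan pays the rate $\kappa D_t/S_t$ throughout its term, where $\kappa>0$. Its *value* $g_t=\kappa\ell_t\tau_t$ is what it would pay at full utilization. The revenue function is
$$f_t(S)=g_t\,\frac{D_t}{S}\,\mathbf 1\{D_t\le S\}.$$

**Variable Interest Pricing.** Let $O_t$ be the balance after request $t$ is decided. With variable rates the whole balance pays the current rate, so round $t\in[T]$ earns $\kappa O_t^2/S_t$.

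**Benchmarks.** A *pool* is a fixed supply $S\in[S_{\min},S_{\max}]$, chosen in hindsight. For $\epsilon\in[0,1)$, define
$$\mathsf{Regret}_\epsilon=\sup\{\mathsf{Regret}(S):\ D_t\le(1-\epsilon)S\text{ for all }t\}.$$

For policy regret, consider the pools with $\bar D_t\le(1-\epsilon)S$ for all $t$. Run on its own, such a pool accepts every request. It earns $\sum_tg_t\bar D_t/S$ with fixed rates and $\sum_t\kappa\bar D_t^2/S$ with variable rates. We write $\mathsf{PRegret}^{\rm FI}_\epsilon$ and $\mathsf{PRegret}^{\rm VI}_\epsilon$ for the best such revenue minus the curators' revenue.

### 3.2 Examples

Take $\kappa=1$, $b=0$, unit durations and supplies in $[1,2]$.

**Example 1: A supply fixed in advance has linear regret.** If all loans have size 2, any supply below 2 earns nothing. If all have size 1, the supply 2 earns half of the optimum.

**Example 2: Following the peak has linear regret.** Let $\ell_t=1+t/T$. A curator who supplies the largest demand seen so far refuses every loan. The pool $S=2$ earns at least $T/2$.

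## 4 Lending Protocols with Multiple Borrowable Assets

Suppose there are $B$ borrowable assets, each with a budget and $C$ collateral markets. An *allocation* gives every market $j$ a supply in $[S_{\min},S_{\max}]$. The supplies for each asset sum to at most its budget, and the remainder stays idle.

A request names one asset, a duration $\tau_t$, and a size $\ell_{j,t}$ in each market of that asset. Market $j$ has slope $\kappa_j>0$ and demand $D_{j,t}$, defined as before. Put $g_{j,t}=\kappa_j\ell_{j,t}\tau_t$ and $g_t=\sum_jg_{j,t}$. The request is accepted if it fits in every market, and it then earns $\sum_jg_{j,t}D_{j,t}/S_{j,t}$. We take $\mathsf{Regret}_\epsilon$ over fixed allocations with $D_{j,t}\le(1-\epsilon)S_j$ for all $j,t$.

The multi-asset claims of [8] allocate all funds and benchmark against minimum weighted utilization. We keep revenue as the objective, so our multi-asset bound is not directly comparable with those claims.

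## 5 Main Results

### 5.1 Assumptions

**Assumption 5.1 (Bounded supply).** $0<S_{\min}<S_{\max}<\infty$. We write $\rho=S_{\max}/S_{\min}$.

**Assumption 5.2 (A benchmark exists).** $\bar D_t\le(1-\epsilon)S_{\max}$ for all $t$.

**Assumption 5.3 (Tails).** There are $\sigma,\alpha,x_0>0$ such that $\mathbf P[g_t>x]\le e^{-(x/\sigma)^\alpha}$ for all $t$ and all $x\ge x_0$.

Only Assumption 5.1 is always in force. Assumption 5.2 is used when we take the expectation of $\mathsf{Regret}_\epsilon$. Assumption 5.3 requires no independence, and for $\alpha=1$ it is the reset condition of [8]. Unless $G$ is said to be a given upper bound, we write
$$G=\max_{t\le T}g_t,\qquad u=\min\{T,1/\epsilon\}.$$

### 5.2 Single Borrowable Asset

**The Margin Rule.** After each round the rule receives a demand $D_t$, a weight $w_t\ge0$ and a penalty $c_t\ge0$. It maintains
$$M_t=\max\{S_{\min},D_1,\dots,D_t\},\qquad W_t=\sum_{s\le t}w_s,\qquad H_t=\max\{c_s:s<t,\ D_s>S_s\},$$
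and chooses $S_t$ by
$$\frac1{S_t}=\max\left\{\frac1{S_{\max}},\ \frac1{M_{t-1}}-\xi_t\frac{H_t}{W_{t-1}}\right\}.\tag{1}$$
The deterministic rule takes $\xi_t=1$. The randomized rule draws each $\xi_t$ independently and uniformly from $[0,1]$. In all our uses, $H_t>0$ implies $W_{t-1}>0$. Since $S_t\ge\min\{M_{t-1},S_{\max}\}$, the rule never withdraws lent funds.

**Fixed Interest Rate.** We use $w_t=g_tD_t$ and $c_t=g_t$. The rule needs no knowledge of $T$, $\epsilon$, $G$ or the tails.

**Claim 5.1.** *For every sequence of requests and every $\epsilon\in[0,1)$, the deterministic rule satisfies*
$$\mathsf{Regret}_\epsilon\le G\,(\ln u+2\ln\rho+3).$$
*Under Assumption 5.2, the randomized rule satisfies*
$$\mathbf E[\mathsf{Regret}_\epsilon]\le\mathbf E[G]\left(\tfrac12\ln u+2\ln\rho+3\right).$$

Under Assumption 5.3, a union bound gives $G\le\max\{x_0,\sigma(2\ln T)^{1/\alpha}\}$ with probability at least $1-1/T$. Taking $\alpha=1$ gives the first row of the table in §1. For bounded loans and fixed $\epsilon>0$, the regret bound does not grow with $T$.

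The next claim shows that the leading constants are optimal.

**Claim 5.2.** *Fix $\kappa,b,S_{\min},S_{\max}$ and let $u\to\infty$. Consider the minimax value of $\mathbf E[\mathsf{Regret}_\epsilon]$ over request processes that satisfy Assumption 5.2.*

1. *For processes with $g_t\le G$, where $G$ is fixed and $S_{\min}<b+G/\kappa<S_{\max}$, the value is $(\frac12+o(1))\,G\ln u$.*
2. *For the same class with $\epsilon=0$, the value for deterministic algorithms is $(1+o(1))\,G\ln T$.*
3. *For processes that satisfy Assumption 5.3 with fixed parameters, the value is $(\frac12+o(1))\,\sigma(\ln T)^{1/\alpha}\ln u$.*

*When $b=0$, the lower bounds also hold for $\mathsf{PRegret}^{\rm VI}_\epsilon$.*

**Pools That Refuse Loans.** A small pool may earn more by refusing some borrowers and charging the others a higher rate. Let
$$L(S)=\sum_tg_t\mathbf 1\{D_t>S\}$$
be the value that it refuses. The next bound holds for all pools at once and does not need Assumption 5.2.

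**Claim 5.3.** *Suppose $T$ and an upper bound $G$ on the values are given. Put $\Lambda=G(2+\ln\rho)$, $K=\lceil T\ln\rho\rceil+1$ and $\Gamma=\ln(4KT^2)$. There is a randomized algorithm such that, for every request process and every pool $S$, even one chosen in hindsight,*
$$\mathbf E[\mathsf{Regret}(S)]\le5\sqrt{\Lambda\Gamma\,\mathbf E[L(S)]}+4\Lambda\Gamma.$$

An ordinary small-loss bound would involve $\sum_t(g_t-f_t(S))$, which can be linear in $T$ even when $L(S)=0$.

**Claim 5.4.** *There are $c_1,c_2>0$, depending only on $\kappa,b,S_{\min},S_{\max}$, with the following property. Let $1\le m\le T/3$ be an integer and $J=\lfloor\log_3(T/m)\rfloor$. There is a process of bounded, unit-duration requests and a hindsight pool $S^\star$ such that every algorithm has*
$$\mathbf E[L(S^\star)]\le c_1mJ,\qquad\mathbf E[\mathsf{Regret}(S^\star)]\ge c_2J\sqrt m.$$

For $m\le T^{1-\gamma}$ with fixed $\gamma>0$, this matches Claim 5.3 up to a constant factor. For $m=\lfloor T/3\rfloor$ it gives the $\Omega(\sqrt T)$ bound familiar from auctions.

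When $b>0$, this process has bounded supply, a minimum demand, bounded increments and bounded $\ell_t\tau_t$, as [8] requires. Its regret is always $O(T)$, so a polylogarithmic bound with probability $1-O(1/T)$ would also hold in expectation. Hence the main bound of [8] cannot hold against all fixed supplies, however the curators behave.

**Variable Interest Rate and Policy Regret.** We now run the deterministic rule on the offered demand $\bar D_t$.

**Claim 5.5.** *The following hold for every sequence of requests and every $\epsilon\in[0,1)$.*

1. *With $w_t=\kappa\bar D_t^2$ and $c_t=2g_t$,*
$$\mathsf{PRegret}^{\rm VI}_\epsilon\le G\,(12\ln u+6\ln\rho+8).$$
2. *Given an upper bound $G$ on the values, let $G'=G(1+G/(\kappa S_{\min}))$. With $w_t=g_t\bar D_t$ and $c_t=G'$,*
$$\mathsf{PRegret}^{\rm FI}_\epsilon\le G'(\ln u+2\ln\rho+3).$$

Part 1 and the union bound on $G$ give the second row of the table.

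**Competing Curators.** These guarantees concern specific supply rules, which a protocol can enforce by posting $S_t$ as a cap and filling curators' offers pro rata. As in [8], let each curator receive its share of revenue minus a nondecreasing cost of its unallocated funds.

Suppose that, whichever curator is removed, the others together hold at least $S_{\max}$. Then it is a Nash equilibrium for every curator to offer all its funds in every round. Indeed, a unilateral deviation changes neither total supply nor revenue. It can only lower the deviator's share and raise its cost.

### 5.3 Multiple Borrowable Assets

With several markets, the margins compete for a common budget. We limit each margin to an equal share of the unused budget.

**Claim 5.6.** *In the model of §4, there is a deterministic algorithm such that, for every sequence of requests and every $\epsilon\in(0,1)$,*
$$\mathsf{Regret}_\epsilon\le BCG\left(2\ln\tfrac1\epsilon+\ln C+3\ln\rho+3\right).$$

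For fixed $B,C,\epsilon$, this is $O(\log T)$ with probability at least $1-1/T$ under exponential tails.

## 6 Conclusions and Future Directions

The regret of curation depends on how close the benchmark runs to full utilization. For bounded loans it is constant against pools with spare capacity and logarithmic against pools that just meet peak demand. Beyond that point it grows with the square root of the value refused.

We have not found the exact constant for variable rates or the best dependence on $C$. We also leave open policy regret against pools that refuse loans, and the behavior of competing curators without a cap.

## A Proof of Claim 5.1

We analyze rule (1) for general inputs, since later proofs reuse the analysis. Let $S$ be a pool with $D_t\le(1-\epsilon)S$ for all $t$. In particular, $M_T\le S_{\max}$. Put $m_t=H_t/W_{t-1}$. Let $\beta=1$ for the deterministic rule and $\beta=\frac12$ for the randomized rule. Define
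$$\begin{aligned}
\mathcal R(S)&=\frac{W_T}{S}-\sum_t\frac{w_t}{\max\{S_t,M_t\}}+\sum_tc_t\mathbf 1\{D_t>S_t\},\\
F&=\frac{W_T}{M_T}-\sum_t\frac{w_t}{\max\{S_t,M_t\}}+\sum_tH_t\mathbf 1\{D_t>S_t\},\\
A&=\sum_tw_t\min\{1/M_t,\ \beta m_t\}.
\end{aligned}$$

**Lemma A.1.** *The deterministic rule has $F\le A$. The randomized rule has $\mathbf E F\le\mathbf E A$, provided that $M_T\le S_{\max}$ always and the inputs are integrable.*

*Proof.* Let $d_t=1/M_{t-1}-1/M_t\ge0$. Summing the identity
$$\frac{W_t}{M_t}-\frac{W_{t-1}}{M_{t-1}}=\frac{w_t}{M_t}-W_{t-1}d_t$$
gives
$$F=\sum_tw_t\left(\frac1{M_t}-\frac1{S_t}\right)^++\sum_t\big(H_t\mathbf 1\{D_t>S_t\}-W_{t-1}d_t\big).$$

By (1), $1/S_t\ge1/M_t-\xi_tm_t$. So term $t$ of the first sum is at most $w_t\min\{1/M_t,\xi_tm_t\}$. For uniform $\xi_t$, its mean given the past and request $t$ is at most $w_t\min\{1/M_t,m_t/2\}$.

If $D_t>S_t$, then $S_t<S_{\max}$ and $M_t=D_t$, so (1) gives $d_t>\xi_tm_t$. For $\xi_t=1$, every term of the second sum is therefore nonpositive. For uniform $\xi_t$ and $H_t>0$, the event $D_t>S_t$ has conditional probability at most $d_t/m_t=W_{t-1}d_t/H_t$. So every term has nonpositive conditional mean. ∎

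**Lemma A.2.** *If $\max_tD_t\le S_{\min}$, then $\mathcal R(S)\le0=F=A$. Otherwise*
$$\mathcal R(S)\le F+\max_tc_t-\epsilon W_T/S_{\max}.$$

*Proof.* In the first case $H_t=0$ and $S_t=M_t=S_{\min}$ throughout.

In the second case $M_T\le(1-\epsilon)S$, so $W_T/S\le W_T/M_T-\epsilon W_T/S_{\max}$. Whenever $D_t>S_t$ we have $c_t-H_t\le H_{t+1}-H_t$. The increments of $H$ are nonnegative and sum to at most $\max_tc_t$. ∎

**Lemma A.3.** *If $w_t\le\hat GM_t$ and $c_t\le\hat G$ for all $t$, then*
$$\mathcal R(S)\le F-A+\hat G\,(\beta\ln u+2\ln\rho+3).$$

*Proof.* We may assume that $\hat G>0$ and that the second case of Lemma A.2 applies. Let $X_t=W_t/\hat G$ and $x=X_T/S_{\max}\le T$. Since $H_t\le\hat G$,
$$A\le\hat G\sum_t\frac{X_t-X_{t-1}}{\max\{M_t,X_{t-1}/\beta\}}.$$
Every $z\in[X_{t-1},X_t]$ satisfies $z\le X_{t-1}+M_t$. The denominator is therefore at least $\max\{S_{\min},\,z/2,\,(z-S_{\max})/\beta\}$. Hence
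$$\frac A{\hat G}\le\int_0^{2S_{\min}}\frac{dz}{S_{\min}}+\int_{2S_{\min}}^{2S_{\max}}\frac{2\,dz}z+\int_{2S_{\max}}^{(1+\max\{x,1\})S_{\max}}\frac{\beta\,dz}{z-S_{\max}}=2+2\ln\rho+\beta\ln^+x.$$
Lemma A.2 now gives
$$\mathcal R(S)\le F-A+\hat G\,(3+2\ln\rho+\beta\ln^+x-\epsilon x).$$
Finally, $\ln^+x\le\ln T$, and for $\epsilon>0$ also $\ln^+x\le\ln(1/\epsilon)+\epsilon x$. Thus $\beta\ln^+x-\epsilon x\le\beta\ln u$. ∎

For Claim 5.1, take $w_t=g_tD_t$ and $c_t=g_t$. Then
$$f_t(S_t)\ge\frac{w_t}{\max\{S_t,M_t\}}-g_t\mathbf 1\{D_t>S_t\},$$
so $\mathsf{Regret}(S)\le\mathcal R(S)$. Apply Lemma A.3 with $\hat G=G$, take the supremum over $S$, and apply Lemma A.1. In the randomized case we may assume $\mathbf E G<\infty$, which gives integrability. ∎

## B Proof of Claim 5.2

The upper bounds follow from Claim 5.1. For part 3, integrating $\mathbf P[G>x]\le\min\{1,Te^{-(x/\sigma)^\alpha}\}$ over $x\ge x_0$ gives $\mathbf E G\le(1+o(1))\sigma(\ln T)^{1/\alpha}$.

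**The process.** Fix a small $\eta>0$ and a size $\lambda>0$ with $S_{\min}\le b+\lambda$ and $b+(1+\eta)\lambda<S_{\max}$. Let $h\ge1$ be an integer bounded by a fixed power of $\ln T$. Divide time into $n=\lfloor T/(h+1)\rfloor$ slots of length $h+1$. Set
$$a=\kappa\lambda,\qquad R=(1-\eta)\ln u,\qquad p=\frac Rn,\qquad\delta_i=\frac{(1+p)^{1-i}}R,\qquad\pi_i=\frac{ph}{\delta_i}.$$
For $i\le n$ we have $\pi_i\le R^2e^Rh/n\le T^{-\eta+o(1)}$.

The process maintains a level, starting at $P_0=b+\lambda$. Slot $i$ is *live* if $P_{i-1}\le b+(1+\eta/2)\lambda$. In the first round of a live slot, at most one of the following occurs.

- With probability $p$ there is a *spike*. Draw $d$ uniformly from $[0,\delta_i]$, set $P_i=P_{i-1}/(1-d)$, and request size $P_i-b$ for duration $h$.
- With probability $\pi_i$ there is a *regular request*, of size $P_{i-1}-b$ and duration 1.

There are no other requests, and $P_i=P_{i-1}$ unless there is a spike. Loans do not overlap, so the demand at each request equals the current level whatever the algorithm does.

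For large $u$, all sizes lie in $[\lambda,(1+\eta)\lambda]$, because $\delta_i\le1/R$. In particular, Assumption 5.2 holds. The draws $d$ have expected sum at most $\sum_ip\delta_i/2\le1/R$, and $P_0/P_n\ge1-\sum d$. By Markov's inequality, all slots are live with probability $1-o(1)$.

**Regret in one slot.** Let $V_i$ be the revenue of the pool $P_i$ on the first $i$ slots. A regular request of value $g$ changes $V$ by $g$, and a spike changes it by $g-dV_{i-1}$. Since $ip\le R$,
$$\mathbf E V_i\le(1+\eta)a\sum_{j\le i}(\pi_j+ph)=(1+\eta)ah\left(\frac1{\delta_{i+1}}-R+ip\right)\le\frac{(1+\eta)ah}{\delta_{i+1}}.\tag{2}$$

Suppose the algorithm begins a live slot $i$ with supply $S$, and let $y=(1-P_{i-1}/S)^+$. It earns at most $g(1-y)$ from a regular request. It earns at most $g$ from a spike, and nothing if $d>y$. Given the past and $S$, the mean of $V_i-V_{i-1}$ minus the algorithm's revenue is therefore at least
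$$\pi_iay+pah\left(1-\frac y{\delta_i}\right)^+-\frac{p\delta_i}2V_{i-1}\ \ge\ pah-\frac{p\delta_i}2V_{i-1}.$$
Slots that are not live contribute zero. Summing over slots and using (2),
$$\mathbf E[\mathsf{Regret}(P_n)]\ge Rah\left(1-o(1)-\frac{1+\eta}2\right).$$

For large $u$, the pool $P_n/(1-\epsilon)$ is admissible in $\mathsf{Regret}_\epsilon$. It earns $\epsilon V_n$ less than the pool $P_n$. By (2), $\epsilon\,\mathbf E V_n\le2ah\epsilon Re^R\le2ahRu^{-\eta}$. Hence every algorithm has
$$\mathbf E[\mathsf{Regret}_\epsilon]\ge\left(\frac{(1-\eta)^2}2-o(1)\right)ah\ln u.\tag{3}$$

**Part 1.** Take $h=1$ and $a=G/(1+\eta)$ in (3), and let $\eta\to0$.

**Part 2.** Keep $h=1$ and $a=G/(1+\eta)$, but number the slots from $i_0+1$ to $i_0+n$, where $i_0=\lceil\ln^3T\rceil$. Against a deterministic algorithm, $y$ can be computed in advance. If $y<(1-2\eta)/i$, send a spike with $d=(1-2\eta)/i$. Otherwise send a regular request. Stop sending requests after $\lceil\eta^{-1}\ln T\rceil$ spikes.

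The level grows by a factor $1+o(1)$ in total, so all values are at most $G$ and $V_{i-1}\le(1+\eta)ai$. Each spike is refused and adds at least $a-(1-2\eta)(1+\eta)a\ge\eta a$ to the regret. Each regular request adds at least $(1-2\eta)a/i$.

If the requests stop, the regret is at least $a\ln T$. Otherwise, since $\eta\ge1/i_0$ for large $T$, it is at least $(1-2\eta)a\sum_i1/i=(1-2\eta-o(1))a\ln T$. Let $\eta\to0$.

**Part 3.** Fix $\lambda$ with $S_{\min}<b+\lambda<S_{\max}$, and take $h=\lfloor(1-\eta)\sigma(\ln T)^{1/\alpha}/a\rfloor$. We check Assumption 5.3 for large $T$.

- For $0\le x<(1+\eta)a$, we have $\mathbf P[g_t>x]\le p+\pi_n=o(1)$, while $e^{-(x/\sigma)^\alpha}$ is bounded below.
- For $(1+\eta)a\le x<(1+\eta)ah$, we have $\mathbf P[g_t>x]\le p\le T^{-1+o(1)}\le T^{-(1-\eta^2)^\alpha}\le e^{-(x/\sigma)^\alpha}$.
- For larger $x$, the probability is zero.

Now apply (3) and let $\eta\to0$.

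**Variable rates.** Let $b=0$. As loans do not overlap, a pool that accepts all of them earns the same under both kinds of pricing. The algorithm earns the same as before on a regular request, at most $g$ on an accepted spike, and nothing on a refused one. All the estimates above therefore still apply. ∎

## C Proof of Claim 5.3

**The algorithm.** Take the $K$ supplies $\min\{S_{\max},S_{\min}e^{k/T}\}$ for $0\le k<K$. Take the learning rates $\Theta=\{2^{-1},\dots,2^{-\lceil\log_2T\rceil}\}$. An expert $i$ is a pair $(s_i,\theta_i)$ of a supply and a rate. Let $\pi$ be the distribution on experts with $\pi_i\propto\theta_i^2$. Since $\frac14\le\sum_{\theta\in\Theta}\theta^2\le\frac13$ and $\theta_i\ge1/(2T)$,
$$\ln(1/\pi_i)\le\Gamma,\qquad\sum_i\pi_i/\theta_i\le4.$$

For a distribution $p$ on experts and a vector $X$, define
$$\psi(p)=\Lambda\sum_i\frac{p_i\ln(p_i/\pi_i)-p_i+\pi_i}{\theta_i},\qquad\Phi(X)=\max_p\big\{\langle p,X\rangle-\psi(p)\big\}.$$
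The maximizer is $p_i(X)=\pi_i\exp(\theta_i(X_i-\mu)/\Lambda)$, where $\mu$ is the unique normalizing constant. We have $\Phi(0)=0$, and evaluating at a point mass gives
$$\Phi(X)\ge X_i-\Lambda\Gamma/\theta_i-4\Lambda.\tag{4}$$

Each expert pays an extra charge for the loans it refuses, and small supplies receive a fixed bonus:
$$r_{t,i}=f_t(s_i)-(e^{\theta_i}-1)g_t\mathbf 1\{D_t>s_i\},\qquad X_t=\sum_{s\le t}r_s,\qquad\phi_i=G\ln\frac{S_{\max}}{s_i}.$$
In round $t$, draw $i$ from $p_t=p(X_{t-1}+\phi)$ and supply $s_i$. If $s_i<b_t$, supply $b_t$ instead. Both choices refuse every positive request, so nothing changes.

**One round.** We show that
$$\Phi(X_t)-\Phi(X_{t-1})\le\sum_ip_{t,i}f_t(s_i).\tag{5}$$
Let $q=p(X_t)$. Using $q$ as a candidate in the definition of $\Phi(X_{t-1})$ bounds the left side by $\langle q,r_t\rangle$. Put $a_i=g_t\min\{D_t/s_i,1\}$ and $z_i=g_t\mathbf 1\{D_t>s_i\}$, so that
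$$f_t(s_i)=a_i-z_i,\qquad r_{t,i}=a_i-e^{\theta_i}z_i.$$
It suffices to prove that $e^{\theta_i}q_i\ge p_{t,i}$ for every $i$, and that $\langle q,a\rangle\le\langle p_t,a\rangle$.

Let $Y=r_t-\phi$. Then
$$q_i=p_{t,i}\exp\big(\theta_i(Y_i-\nu)/\Lambda\big)$$
for some $\nu$. Both vectors sum to one, so $\min Y\le\nu\le\max Y$. Since $|r_{t,i}|\le G$ and $0\le\phi_i\le G\ln\rho$, we have $\max Y-\min Y\le\Lambda$. This proves the first inequality.

For the second, suppose $a_i>a_j$. Then $s_i<s_j$ and $z_j=0$. The function $g_t\min\{D_t/s,1\}$ is $G$-Lipschitz in $\ln s$, so $a_i-a_j\le\phi_i-\phi_j$. Therefore
$$Y_i\le a_i-\phi_i\le a_j-\phi_j=Y_j.$$
If expert $i$ gains mass from $p_t$ to $q$ and expert $j$ loses mass, then $Y_i>\nu>Y_j$, and so $a_i\le a_j$. The total mass gained equals the total mass lost. Hence $\langle q,a\rangle\le\langle p_t,a\rangle$, which proves (5).

**Summing.** Given a pool $S$, choose a grid supply $s\in[S,e^{1/T}S]$. Then $L(s)\le L:=L(S)$ and $f_t(s)\ge f_t(S)-G/T$. Sum (5), apply (4) to the expert $(s,\theta)$, and use $e^\theta-1\le2\theta$. On every realization and for every $\theta\in\Theta$,
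$$\sum_tf_t(S)-\sum_t\sum_ip_{t,i}f_t(s_i)\le\frac{\Lambda\Gamma}\theta+2\theta L+4\Lambda+G.\tag{6}$$

Let $\theta^\star=\sqrt{\Lambda\Gamma/(2L)}$. It is at least $1/T$, because $L\le\Lambda T/2$. There are two cases.

- If $\theta^\star<\frac12$, choose $\theta\in\Theta\cap(\theta^\star/2,\theta^\star]$. The first two terms on the right of (6) total at most $3\sqrt{2\Lambda\Gamma L}$.
- Otherwise $L\le2\Lambda\Gamma$. With $\theta=\frac12$, they total at most $2\Lambda\Gamma+\sqrt{2\Lambda\Gamma L}$.

Also $4\Lambda+G\le2\Lambda\Gamma$, since $\Gamma\ge\ln16$. So the left side of (6) is at most $5\sqrt{\Lambda\Gamma L(S)}+4\Lambda\Gamma$ for all $S$ simultaneously. The double sum has the same expectation as the algorithm's revenue. Jensen's inequality completes the proof. ∎

## D Proof of Claim 5.4

**Equal-revenue demand.** Fix a nondegenerate closed interval $I_1\subset(S_{\min},S_{\max})$. Every request has duration 1 and is followed by an empty round. A request of size $D-b$ has revenue function $f(S)=w(D)\mathbf 1\{D\le S\}/S$, where $w(D)=\kappa(D-b)D$. On $I_1$, the function $w$ is increasing and lies between positive constants.

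We use a weighted form of the equal-revenue distribution from auction theory. For $I=[x,x']\subseteq I_1$, let $\nu_I$ have an atom of mass $\mu_Ix/w(x)$ at $x$ and density $\mu_I/w(D)$ on $(x,x']$. The normalizer $\mu_I$ lies between positive constants, uniformly in $I$. For $D\sim\nu_I$ and $S\in I$,
$$\mathbf E f(S)=\frac{\mu_Ix+\mu_I(S-x)}S=\mu_I.$$
For $S\notin I$, the mean is smaller.

**The process.** Epoch $j\in[J]$ has $n_j=m3^{j-1}$ independent demands drawn from $\nu_{I_j}$. The epochs take $m(3^J-1)\le T$ rounds in total.

Let $q_j$ be the probability of the open middle third of $I_j$, and let $N_j$ count the demands that fall there. The density is decreasing, so $q_j\le\frac12$. Also $n_jq_j=\Theta(m)$. Let $I_{j+1}$ be the closed left third of $I_j$ if $N_j\le n_jq_j$, and the closed right third otherwise. Let $S^\star$ be the left endpoint of $I_{J+1}$.

Since $S^\star\in I_j$, it accepts the atom in every epoch. Each epoch has $O(m)$ other requests in expectation. Thus $\mathbf E L(S^\star)=O(mJ)$.

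**Regret in one epoch.** Condition on $I_j$ and drop the index $j$ from $n,q,N,\mu$. The algorithm's expected revenue in the epoch is at most $n\mu$.

Let $\chi(S)$ be the mean of $f(S)$ given that $D$ lies in the middle third. It is zero on the left third and at least a constant $c_0>0$ on the right third. For $S\in I_j$, the expected revenue of $S$ in the epoch, given $N$, is
$$n\mu+(N-nq)\,\frac{\chi(S)-\mu}{1-q}.$$
Given $I_{j+1}$, which is determined by $N$, the pool $S^\star$ is independent of this epoch's demands. We may therefore substitute $S^\star$ and take expectations. Since $\mathbf E[N-nq]=0$, the expected regret in the epoch is at least
$$\frac{\mathbf E[(N-nq)\chi(S^\star)]}{1-q}\ge c_0\,\mathbf E(N-nq)^+=\frac{c_0}2\,\mathbf E|N-nq|.$$

The binomial variable $N$ has variance $v=\Theta(m)$ and fourth central moment at most $v+3v^2$. Hölder's inequality gives
$$\mathbf E|N-nq|\ge\frac{v^{3/2}}{\sqrt{v+3v^2}}=\Omega(\sqrt m).$$
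Summing over the $J$ epochs proves the claim. ∎

## E Proof of Claim 5.5

We use Appendix A with $\bar D_t$ in place of $D_t$. Let $r_t=\bar D_t-O_t$ be the total size of the refused requests whose terms cover round $t$. Then
$$\kappa\sum_tr_t\le\sum_{t\text{ refused}}g_t.\tag{7}$$
A refusal in round $t$ implies $\bar D_t>S_t$.

**Part 1.** Since $\bar D_t\le M_t$, the revenue in round $t$ satisfies
$$\frac{\kappa(\bar D_t-r_t)^2}{S_t}\ge\frac{\kappa(\bar D_t-r_t)^2}{\max\{S_t,M_t\}}\ge\frac{w_t}{\max\{S_t,M_t\}}-2\kappa r_t.$$
By (7), the policy regret against $S$ is at most $\mathcal R(S)$. If $\max_t\bar D_t\le S_{\min}$, this is nonpositive. Otherwise $G>0$, and Lemmas A.1 and A.2 give
$$\mathcal R(S)\le A+2G-\epsilon W_T/S_{\max}.$$

It remains to bound $A$. Its first term vanishes because $H_1=0$. For $t\ge2$, the inequality $\bar D_t\le\bar D_{t-1}+\ell_t$ gives
$$w_t\le w_{t-1}+2GM_t.\tag{8}$$
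Hence $W_t\le2W_{t-1}+2GM_t\le3\max\{W_{t-1},2GM_t\}$. As $H_t\le2G$,
$$A\le2G\sum_{t\ge2}\frac{w_t}{\max\{W_{t-1},2GM_t\}}\le2G\int_{W_1}^{W_T}\frac{dz}{\max\{z/3,\,2GS_{\min}\}}\le6G(1+\ln^+y),$$
where $y=W_T/\max\{W_1,6GS_{\min}\}$.

By (8), $W_T\le TW_1+GS_{\max}T^2$, so $y\le T+\rho T^2/6\le\rho T^2$. Also $y\le\rho x$, where $x=W_T/(6GS_{\max})$. Therefore
$$\ln^+y-\epsilon x\le\ln\rho+\ln\min\{T^2,1/\epsilon\}\le\ln\rho+2\ln u.$$
This gives $\mathcal R(S)\le2G+6G(1+\ln\rho+2\ln u)$, as required.

**Part 2.** An accepted request has $D_t=\bar D_t-r_t$. So in every round the revenue is at least
$$\frac{w_t}{\max\{S_t,M_t\}}-G\,\mathbf 1\{t\text{ refused}\}-\frac{Gr_t}{S_{\min}}.$$
By (7), the last two terms cost at most $G'$ per refusal in total. The policy regret is again at most $\mathcal R(S)$. Apply Lemma A.3 with $\hat G=G'$, and then Lemma A.1. ∎

## F Proof of Claim 5.6

In each market $j$, run the deterministic rule on the inputs $(D_{j,t},\,g_{j,t}D_{j,t},\,g_t)$. Call its output $\hat S_{j,t}$, its peak $M_{j,t}$ and its weight $w_{j,t}$. Each copy uses its own output when updating $H$.

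For each asset, let $Q_t$ be its budget minus the sum of $M_{j,t}$ over its markets. Supply
$$S_{j,t}=\min\{\hat S_{j,t},\ M_{j,t-1}+Q_{t-1}/C\}.$$
If some $Q_t$ becomes negative, no admissible benchmark exists, and the algorithm keeps its last allocation.

Let $(S_j^\star)$ be an admissible benchmark. Then $M_{j,t}\le S_j^\star$, so $Q_t\ge0$ and the supplies above are feasible. The revenue in round $t$ is at least
$$\sum_j\frac{w_{j,t}}{\max\{\hat S_{j,t},M_{j,t}\}}-g_t\mathbf 1\{t\text{ refused}\}.$$
Call a refusal a *budget refusal* if $D_{j,t}\le\hat S_{j,t}$ for all $j$. Every other refusal is charged in the quantity $\mathcal R_j(S_j^\star)$ of some market. The regret is therefore at most $\sum_j\mathcal R_j(S_j^\star)$ plus $G$ times the number of budget refusals. By Lemmas A.1 and A.3,
$$\sum_j\mathcal R_j(S_j^\star)\le BCG\,(\ln(1/\epsilon)+2\ln\rho+3).$$

Fix an asset with $k\ge1$ budget refusals. At each of them, one of its markets has
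$$M_{j,t-1}+Q_{t-1}/C<D_{j,t}\le S_{\max}.$$
This implies $Q_{t-1}<CS_{\max}$ and $Q_t\le(1-1/C)Q_{t-1}$. As $Q$ never increases, $Q_T\le CS_{\max}e^{-k/C}$.

Demand in that market has exceeded $S_{\min}$, so $M_{j,T}\le(1-\epsilon)S_j^\star$. Hence $Q_T\ge\epsilon S_j^\star\ge\epsilon S_{\min}$, and $k\le C\ln(C\rho/\epsilon)$. Adding $Gk$ for each of the $B$ assets gives the stated bound. ∎
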